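\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{\bf Screening the null: optimal sample sizes for split tests of log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal test of log-concavity fits a density on one part of the data and compares it with the log-concave MLE on the rest. Dunn, Gangrade, Wasserman and Ramdas proved that it is consistent when the fit is accurate relative to the departure from log-concavity. We determine how many held-out observations such a guarantee requires when the truth is at Hellinger distance $\eps$ from the null. In one dimension we give a finite-sample valid test that needs $O(\eps^{-2})$ observations. This parametric order is optimal at every alternative, whereas the universal test can need $\eps^{-5/2}$. In dimension $d\ge2$, the optimal order is $\eps^{-(d+3)/2}$, up to logarithms, when the fit is accurate in $\chi^2$ divergence. The universal test can need $\eps^{-(d+1)}$ even when it is given the true density. If accuracy is measured by a power divergence of any order below two, the optimal exponent is $d+1$. The upper bounds come from showing that the log-concave densities that survive a coarse screening form an almost convex set.
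\end{abstract}

\section{Introduction}

A density on $\R^d$ is log-concave if its logarithm is concave. The class $\F_d$ of such densities contains many standard parametric families and has a maximum likelihood estimator (MLE) that needs no tuning \cite{CSS}. Log-concavity is also a common assumption in economics and reliability theory \cite{BB}. It is therefore natural to test $H_0:f^*\in\F_d$ against $H_1:f^*\notin\F_d$ using an iid sample from $f^*$.

The resampling tests of \cite{CSS,ChS} come without a proof of validity. Dunn et al.\ \cite{DGWR} obtained finite-sample validity in every dimension through universal inference \cite{WRB}. One part of the data is used to fit a density $q$, which we call the \emph{pilot}. On the remaining observations $Y_1,\dots,Y_m$ one computes
\[
T_{\rm LR}=\inf_{f\in\F_d}\prod_{i=1}^m\frac{q(Y_i)}{f(Y_i)} .
\]
This is an e-value: it is nonnegative and has mean at most one under $H_0$. Rejecting when an e-value reaches $1/\alpha$ gives a level-$\alpha$ test. Write
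\[
h^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2,\qquad \eps(g)=\inf_{f\in\F_d}h(g,f),
\]
and let $f^{\rm LC}$ be the Kullback--Leibler (KL) projection of $f^*$ onto $\F_d$. The main theorem of \cite{DGWR} (their Theorem~3) says that the power tends to one under three conditions: $f^*$ satisfies moment and regularity assumptions, a second moment of $\log(f^*/q)$ is controlled, and $D_{\rm KL}(f^*\|q)<h^2(f^*,f^{\rm LC})/200$ with probability tending to one. That paper asks how power depends on dimension, sample size and signal strength.

Gangrade, Rinaldo and Ramdas \cite{GRR} gave a sequential version, with bounds on its rejection time. Pull and Ramdas \cite{PR} replaced the product of likelihood ratios by Gaffke's $p$-value. Their test rejects whenever $T_{\rm LR}$ does, and with an $L^1$-consistent pilot it has the optimal exponential rate at a fixed alternative. These methods all optimize over $\F_d$ on the held-out data. One thus expects them to need as many observations as it takes to estimate a log-concave density to Hellinger accuracy $\eps=\eps(f^*)$. Up to logarithms, that number is $\eps^{-5/2}$ for $d=1$ and $\eps^{-(d+1)}$ for $d\ge2$ \cite{KS,KDR}.

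We show that this cost is real for the tests of \cite{DGWR,PR}, and we determine when it can be avoided. The table lists held-out sample sizes. Constants depend on $d$, and $\widetilde\Theta$ hides powers of $\log(1/\eps)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}\hline
&$d=1$&$d\ge2$\\\hline
Universal and Gaffke tests, even with $q=f^*$&$\Omega(\eps^{-5/2})$&$\Omega(\eps^{-(d+1)})$\\
Optimal test, $q=f^*$ or $q$ accurate in $\chi^2$&$\Theta(\eps^{-2})$&$\widetilde\Theta(\eps^{-(d+3)/2})$\\
Optimal test, $q$ accurate in KL or Hellinger&$\Theta(\eps^{-2})$&$\eps^{-(d+1)+o(1)}$\\\hline
\end{tabular}
\end{center}
One test attains all the upper bounds, with no regularity conditions on $f^*$. The upper bound in the bottom right corner is what estimation theory suggests; our contribution there is the lower bound. The other upper bounds are polynomially smaller than the cost of estimation.

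Several ingredients have precedents. Acharya, Daskalakis and Kamath \cite{ADK} test discrete shape constraints by combining a $\chi^2$-accurate fit with a $\chi^2$-type test. Daskalakis, Kamath and Wright \cite{DKW} found a gap between $\chi^2$ and KL tolerance on finite alphabets. Walther et al.\ \cite{WASB} use interval probabilities to confine a univariate log-concave density. Our lower bounds combine spherical caps, as in \cite{KS}, with moment matching, as in \cite{JN,CKZ}.

Section~\ref{sec:tools} recalls two testing results, and Section~\ref{sec:tests} builds the test. Section~\ref{sec:example} gives an example on which the earlier tests are slow. Section~\ref{sec:power} states the main theorem and the lower bounds. Complete proofs are in the appendix.

\paragraph{Notation.} We condition on the training data, so $q$ is a fixed density. (Rounding a random pilot into a countable family removes any question of measurability.) Members of $\F_d$ are taken to be upper semicontinuous. We write $f(B)=\int_Bf$, $|B|$ for Lebesgue measure, and $P_N$ for the empirical law of $N$ observations. For $1<p\le2$, let $D_p(f\|q)=\int f^pq^{1-p}-1$. Then $D_2=\chi^2$ and $h^2\le D_{\rm KL}\le D_p/(p-1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. Tests may be randomized.

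\section{Testing Convex and Discrete Hypotheses}\label{sec:tools}

Two convex sets of densities can be separated at the parametric rate, however large they are.

\begin{fact}[Le Cam {\cite[\S16.4]{LC}}, Birg\'e \cite{Bi}]\label{fact:lb}
Let $\mathcal A,\mathcal B$ be convex sets of densities with $h(f,g)\ge r$ for all $f\in\mathcal A$ and $g\in\mathcal B$. There is a test of $\mathcal A$ against $\mathcal B$ from $N$ iid observations with both error probabilities at most $e^{-Nr^2}$.
\end{fact}

This cannot be used on $\F_d$, since mixtures of log-concave densities approximate every density. We first discard most of $\F_d$ using cell counts.

\begin{fact}[{\cite[Theorem 1]{DKW}}]\label{fact:dkw}
Let $Q$ be a known law on $D$ points and let $0<\theta<1$. With $O(\sqrt D/\theta)$ draws from $P$, one can distinguish $\chi^2(P\|Q)\le\theta/2$ from $h^2(P,Q)\ge\theta$ with both error probabilities at most $1/3$.
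\end{fact}

\section{Screened Tests for Log-concavity}\label{sec:tests}

Let $\eps_q=\eps(q)$, and suppose that $\eps_q>0$. We define a set $\C\subset\F_d$ of null densities that agree with $q$ on certain cells. The definition uses a small constant $\eta$ and, for $d\ge2$, a large constant $A$. Both will depend only on $d$.

\subsection{Screening in One Dimension}

Let $K$ be the least integer for which $\Delta:=(2\sum_{k\le K}k^{5/2})^{-1}\le\eta\eps_q^2$. Then $\Delta\ge c\eta\eps_q^2$. Cut $\R$ into $2K$ consecutive intervals with \emph{ranks} $1,2,\dots,K,K,\dots,2,1$, so that an interval $I$ of rank $k$ has $q(I)=\Delta k^{5/2}$. Set
\[
\C=\Big\{f\in\F_1:\ \Big|\frac{f(I)}{q(I)}-1\Big|\le\frac1{2k}\ \text{ for every $k$ and every interval $I$ of rank $k$}\Big\}.
\]

\subsection{Screening in $d\ge2$ Dimensions}

Let $\C_0$ be the set of $f\in\F_d$ with $|f(H)-q(H)|\le c_0$ for all halfspaces $H$. If $\C_0$ is empty, put $\C=\emptyset$. Otherwise we use the following coordinates.

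\begin{lem}\label{lem:coord}
If $c_0=c_0(d)$ is small enough, there are affine coordinates in which every $f\in\C_0$ satisfies
\begin{equation}\label{eq:reg}
f\ge c_1\ \text{ on }[-4,4]^d,\qquad f(x)\le Ce^{-c\|x\|}\ \text{ on }\R^d,
\end{equation}
where $c_1=c_1(d)\in(0,1)$. Moreover, some $f_0\in\C_0$ has $h(f_0,q)\le C\eps_q$.
\end{lem}

Put $L=\lceil A\log(e/\eps_q)\rceil$ and $\delta=e^{-L}$. Let $S_i=\{f_0\ge c_1e^{-i}\}$ for $i=0,\dots,L$. Write $x=ry$ with $r>0$ and $y\in\partial[-1,1]^d$, so that $dx=r^{d-1}dr\,dy$. For each resolution $a\in\{1,\frac12,\dots,2^{-L}\}$ we build a partition $\mathcal P_a$.

\emph{Radial cells.} Let $\tau=a/L$. Consider the convex bodies
\begin{equation}\label{eq:bodies}
j\tau[-1,1]^d\quad(1\le j\le L^2/\tau),\qquad e^tS_i\quad(0\le i\le L,\ t\in\mathcal T),
\end{equation}
where $\mathcal T=\{\pm\delta((1+\tau)^j-1):j=0,1,\dots\}\cap[-1,1]$. There are $n_a\le CL^3/a$ of them. Their boundaries cut the ray through $y$ into consecutive, possibly empty, intervals $J_0(y),\dots,J_{n_a}(y)$ of values of $r$.

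\emph{Angular cells.} Divide each face of $[-1,1]^d$ into cubes of side $\rho=1/\lceil L^4/\eps_q\rceil$. Divide each cube into \emph{boxes} by cutting every side at the relative positions $2^{-i}$ and $1-2^{-i}$, $1\le i\le2L$. Halve each box in every coordinate to obtain \emph{tiles}.

The cells of $\mathcal P_a$ are the sets $\{ry:y\in B,\ r\in J_k(y)\}$, where $B$ is a tile. Thus
\begin{equation}\label{eq:count}
\#\mathcal P_a\le CL^{5d-2}\eps_q^{-(d-1)}/a .
\end{equation}
Let $h_a$ denote Hellinger distance between vectors of cell probabilities. Set
\[
\theta_a=\eta\eps_q^2/a,\qquad \C=\{f\in\C_0:\ h_a^2(f,q)\le\theta_a\text{ for all }a\}.
\]

\subsection{The Test Statistic}

Two properties of $\C$ matter. The first is that it is almost convex.

\begin{prop}\label{prop:convex}
Let $d\ge1$. If $\eta$ is small enough and $A$ is large enough, then every finite mixture $\bar f$ of members of $\C$ has $\eps(\bar f)\le\eps_q/2$. Consequently $h(\bar f,q)\ge\eps_q/2$.
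\end{prop}

Fix such $\eta$ and $A$. The second property is that the rest of $\F_d$ is cheap to exclude. Let $\Lambda(\eps)=1$ if $d=1$ and $\Lambda(\eps)=\log^{5d}(e/\eps)$ if $d\ge2$. Define
\[
N_{\rm H}(\eps)=\eps^{-(d+1)}\Lambda(\eps),\qquad N_\chi(\eps)=\eps^{-(d+3)/2}\Lambda(\eps).
\]

\begin{lem}\label{lem:screen}
There is a screen based on $CN_{\rm H}(\eps_q)$ observations that is passed with probability at most $1/100$ under each $f\in\F_d\setminus\C$, and with probability at least $1-1/200$ under each $f^*$ with $h^2(f^*,q)\le c\eps_q^2$. A second screen, based on $CN_\chi(\eps_q)$ observations, has the same properties with $\chi^2(f^*\|q)\le c\eps_q^2$ as the condition on $f^*$.
\end{lem}

\noindent\textbf{Algorithm 1.} For each $\bullet\in\{{\rm H},\chi\}$:
\begin{enumerate}
\item Form $k=\lfloor m/N\rfloor$ disjoint blocks of $N=\lceil CN_\bullet(\eps_q)\rceil$ held-out observations.
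\item On each block, run the corresponding screen. Also run the test of Fact~\ref{fact:lb}, with null ${\rm conv}\,\C$ and alternative $\{g:h(g,q)\le\eps_q/4\}$. If $\C$ is empty, this test always rejects.
\item Call a block \emph{positive} if the screen is passed and the test rejects.
\item Set $T_\bullet=e^k$ if more than half of the blocks are positive, and $T_\bullet=0$ otherwise. If $k=0$ or $\eps_q=0$, set $T_\bullet=1$.
\end{enumerate}
Reject $H_0$ when $T=(T_{\rm H}+T_\chi+T_{\rm LR})/3\ge1/\alpha$.

\medskip
The term $T_{\rm LR}$ plays no part in our bounds. It ensures that $T$ is consistent whenever the theorem of \cite{DGWR} applies.

\section{Example: A Small Jump in the Density}\label{sec:example}

For $d=1$, let $g\propto\exp(-\max(x,0)^2)$ on $[-1,1]$ and $\psi=1_{[-1,-1/2)}-1_{[-1/2,0]}$. For $d\ge2$, let $g$ be uniform on the unit ball and $\psi(x)=-{\rm sign}(x_1)$. Consider $f^*=g(1+t\psi)$ with $0<t\le1/2$.

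The Gaffke $p$-value of \cite{PR} is
\[
\sup_{f\in\F_d}\PP_U\Big(\sum_{i=1}^mU_i\,q(Y_i)/f(Y_i)\le1\Big),
\]
where $U$ is uniform on the simplex $\{u\ge0:\sum_iu_i\le1\}$.

\begin{thm}\label{thm:slow}
In this example $ct\le\eps(f^*)\le t$. Let $q=f^*$ and $r_d=\max(5/2,d+1)$. There is $\kappa=\kappa(d)>0$ with the following property. If $m\to\infty$ and $t\le\kappa m^{-1/r_d}$, then with probability tending to one, $T_{\rm LR}\le1$ and the Gaffke $p$-value is at least $1/e$.
\end{thm}

So at any level below $1/e$, both tests need order $\eps^{-r_d}$ observations, although their pilot is perfect.

\section{Theoretical Power of Screened Tests}\label{sec:power}

\subsection{Assumptions}

Let $\eps=\eps(f^*)$, and let $c_d$ be a small constant. Our only assumptions concern the pilot.

\begin{assumption}[Hellinger accuracy]\label{as:h}
$h^2(f^*,q)\le c_d\eps^2$.
\end{assumption}
\begin{assumption}[$\chi^2$ accuracy]\label{as:chi}
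$\chi^2(f^*\|q)\le c_d\eps^2$.
\end{assumption}

Assumption~\ref{as:h} is a Hellinger counterpart of the KL condition in \cite{DGWR}. For every non-log-concave density and every $L^1$-consistent pilot, it holds with probability tending to one. Assumption~\ref{as:chi} includes the full oracle choice $q=f^*$ studied in \cite{DGWR}.

\subsection{Results and Proof Sketch}

\begin{thm}[Main theorem]\label{thm:main}
For each $d\ge1$ there are $c_d,C_d>0$ such that the following hold for every pilot $q$ and every $m$.
\begin{enumerate}
\item[(a)] $T$ is an e-value for $H_0$.
\item[(b)] Suppose that $\eps>0$. Put $N=C_dN_{\rm H}(\eps)$ if Assumption~\ref{as:h} holds, or $N=C_dN_\chi(\eps)$ if Assumption~\ref{as:chi} holds. In either case,
\[
\PP_{f^*}\big(T\ge\tfrac13e^{\lfloor m/N\rfloor}\big)\ge1-e^{-\lfloor m/N\rfloor}.
\]
\end{enumerate}
In particular, the level-$\alpha$ test has power at least $1-\beta$ once $m\ge N\lceil\log(3/\min(\alpha,\beta))\rceil$.
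\end{thm}

For $d=1$, both choices give $N=C_1\eps^{-2}$. This also applies to the random projection scheme of \cite{DGWR}. The average of the univariate statistics over $n_{\rm proj}$ directions is an e-value. If one projected density is at distance $\eps$ from $\F_1$ and its pilot satisfies Assumption~\ref{as:h}, then $O(\eps^{-2}\log(3n_{\rm proj}/\min(\alpha,\beta)))$ observations suffice in any ambient dimension.

The next result applies to all tests based on $q$ and the held-out data.

\begin{thm}[Lower bounds]\label{thm:lower}
Consider tests of level $\alpha\le1/3$ over $\F_d$.
\begin{enumerate}
\item[(a)] Against any $f^*$, the power is at most $\alpha+\sqrt{2m}\,\eps(f^*)$.
\item[(b)] Let $d\ge2$. For all small $\eps$ there is $q$ with $\eps(q)\ge\eps$ against which every test has power below $1/2$ when $m\le c\eps^{-(d+3)/2}$.
\item[(c)] Let $d\ge2$, $p\in(1,2)$ and $\gamma,\xi>0$. For all small $\eps$ there is $q$ such that, when $m\le\eps^{-(d+1)+\gamma}$, every test has power below $1/2$ against some $f^*$ with $\eps(f^*)\ge\eps$ and $D_p(f^*\|q)\le\xi\eps^2$.
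\end{enumerate}
\end{thm}

By (a), rejecting all of $\F_1$ costs only a constant factor more than rejecting its closest member. Part (c) covers Hellinger and KL accuracy. It shows that the optimal exponent drops from $d+1$ to $(d+3)/2$ exactly at $p=2$.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
The main task is Proposition~\ref{prop:convex}. A geometric mean of log-concave functions is log-concave. If the functions have logarithms within $a$ of each other, their arithmetic and geometric means have ratio $1+O(a^2)$. The squared Hellinger cost of mixing is therefore of order $a^4$, so coarse agreement is enough. In one dimension, an interval of rank $k$ costs $\Delta k^{5/2}k^{-4}$, which is summable.

For $d\ge2$ we argue along rays. The mass that a log-concave function puts on a ray is a semiconcave function of the direction. Hence about $\eps^{-(d-1)}$ angular cells suffice, and Fact~\ref{fact:dkw} pays only the square root of this number. Agreement now holds only on average over rays, while a geometric mean vanishes wherever one factor does. We repair this by truncating each log-density in a way that preserves concavity.
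\end{proof}

\section{Conclusion}

Consistency of split tests for log-concavity can be strengthened to a finite-sample guarantee with the optimal exponent in every fixed dimension. In one dimension, or with a $\chi^2$-accurate pilot, testing is polynomially cheaper than estimating a log-concave density.

Some gaps remain. For $d\ge2$, the upper and lower bounds differ by logarithms under Assumption~\ref{as:chi} and by $\eps^{-o(1)}$ under Assumption~\ref{as:h}. The bounds do not count the observations used to train the pilot, and we have not tracked how the constants grow with $d$. We also give no efficient algorithm for computing $T$.

\appendix
\section{Proofs of Theoretical Results}

We first deduce the main theorem from Proposition~\ref{prop:convex} and Lemma~\ref{lem:screen}. We then prove those two statements, and finally the negative results.

\subsection{Validity and Power}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
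Hellinger balls are convex. By Proposition~\ref{prop:convex}, the two sets in step~2 are at distance at least $\eps_q/4$. By Fact~\ref{fact:lb}, the test between them has errors at most $1/200$ if the constant in step~1 is large.

Under $f\in\F_d$, a block is positive with probability at most $1/100$. This follows from that test if $f\in\C$, and from the screen if $f\notin\C$. More than half of the blocks are then positive with probability at most $2^k100^{-k/2}\le e^{-k}$. So $\E_fT_\bullet\le1$. Also $\E_fT_{\rm LR}\le\E_f\prod_iq(Y_i)/f(Y_i)\le1$. This proves (a).

Under either assumption, with $c_d$ small, we have $\eps_q\ge\eps/2$ and $h(f^*,q)\le\eps_q/4$, and the corresponding condition of Lemma~\ref{lem:screen} holds. Each block is therefore positive with probability at least $99/100$, so $T_\bullet=e^k$ with probability at least $1-e^{-k}$. Since $N_\bullet(\eps_q)\le CN_\bullet(\eps)$, we have $k\ge\lfloor m/N\rfloor$ for the $N$ in (b), provided $C_d$ is large.
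\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Let $d=1$. Both screens are passed when $|P_N(I)/q(I)-1|\le1/(4k)$ for all intervals $I$, where $k$ is the rank of $I$. If $h^2(f^*,q)\le c\eps_q^2$ with $c$ small, then
\[
|\sqrt{f^*(I)}-\sqrt{q(I)}|\le\sqrt\Delta/24\le\sqrt{q(I)}/(24k),
\]
so $|f^*(I)/q(I)-1|\le1/(8k)$. By Bernstein's inequality, the screen fails with probability at most $4\sum_k\exp(-cN\Delta\sqrt k)$. If $f\in\F_1\setminus\C$, some interval violates the inequality defining $\C$. By monotonicity of binomial tails, the passing probability is at most the corresponding tail probability for $f(I)/q(I)=1\pm1/(2k)$. This is at most $\exp(-cN\Delta\sqrt k)$. Hence $N\ge C/\Delta$ suffices.

Let $d\ge2$. Both screens first require $\sup_H|P_N(H)-q(H)|\le c_0/2$. Halfspaces form a VC class, and total variation is at most $\sqrt2h$. So, with $C$ observations and error probability $1/400$, this check passes $f^*$ and fails any given $f\in\F_d\setminus\C_0$. If $\C_0$ is empty we are done.

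The first screen also requires $h_a^2(P_N,q)\le\theta_a/4$ for all $a$. For any sampling law $P$, we have $\E h_a^2(P_N,P)\le\#\mathcal P_a/N$. By Markov's inequality and \eqref{eq:count}, the bound $h_a(P_N,P)\le\sqrt{\theta_a}/4$ holds for all $a$ except with probability $CL^{5d-1}\eps_q^{-(d+1)}/N$. On that event, the triangle inequality shows that $f^*$ passes and that any $f\in\C_0\setminus\C$ fails.

The second screen applies Fact~\ref{fact:dkw} to each $\mathcal P_a$ with $\theta_a<1$; the other constraints are vacuous. Grouping into cells does not increase $\chi^2$. A majority vote over $CL$ repetitions makes the total error at most $1/400$. The number of observations needed is
\[
CL\max_a\sqrt{\#\mathcal P_a}/\theta_a\le CL^{5d/2}\eps_q^{-(d+3)/2}.\qedhere
\]
\end{proof}

\subsection{Approximate Convexity in One Dimension}

In this subsection and the next, $c$ and $C$ do not depend on $\eta$ or $A$. If $\bar f$ is a density and $g$ is log-concave with $0<\int g<\infty$, the triangle inequality in $L^2$ gives
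\begin{equation}\label{eq:norm}
\eps(\bar f)\le h\big(\bar f,g/\textstyle\int g\big)\le2h(\bar f,g).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:convex} for $d=1$]
Let $f\in\C$ have distribution function $F$. If $(\log f)'(x)=-s<0$, concavity gives $1-F(x)\le f(x)/s$. A symmetric bound holds for positive slopes. Thus, almost everywhere on the support,
\[
|(\log f)'|\le f/\min(F,1-F).
\]
Let $I$ have rank $k\ge2$. Each side of $I$ has $f$-mass at least $\frac12\Delta\sum_{j<k}j^{5/2}\ge c\Delta k^{7/2}$, while $f(I)\le2\Delta k^{5/2}$. So $\log f$ oscillates by at most $C/k$ on $I$. The definition of $\C$ now gives
\[
\big|\log f-\log(q(I)/|I|)\big|\le C/k\quad\text{on }I.
\]
Let $\bar f=\sum_i\pi_if_i$ with $f_i\in\C$. The function $g=\prod_if_i^{\pi_i}$ is log-concave, and $g\le\bar f$. By Hoeffding's lemma, $g\ge\bar fe^{-C/k^2}$ on $I$. Hence
\[
\int_I(\sqrt{\bar f}-\sqrt g)^2\le C\bar f(I)k^{-4}\le C\Delta k^{-3/2}.
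\]
The same bound holds for $k=1$ because $g\le\bar f$. Summing gives $h^2(\bar f,g)\le C\eta\eps_q^2$. Take $\eta$ small and apply \eqref{eq:norm}.
\end{proof}

\subsection{Approximate Convexity in $d\ge2$ Dimensions}

We take $A$ so large that $L$ exceeds any required constant and $\sqrt\delta\le\eps_q^2/L^2$. For an interval $J$, put $f_y(J)=\int_Jr^{d-1}f(ry)\,dr$. At resolution $a$, let
\[
H_{a,y}^2(f,g)=\sum_k\Big(\sqrt{f_y(J_k(y))}-\sqrt{g_y(J_k(y))}\Big)^2,\qquad H_a^2=\int H_{a,y}^2\,dy .
\]
Call a nonempty radial cell \emph{$f$-rough} if, on its closure, $f(ry)$ vanishes somewhere or $\log f(ry)$ oscillates by more than $a$. We use three lemmas, which are proved after the proposition.

\begin{lem}\label{lem:angle}
For $f,g\in\C_0$, we have $H_a^2(f,g)\le C\{h_a^2(f,g)+\eps_q^2/(La)^2\}$.
\end{lem}

\begin{lem}\label{lem:rough}
For $f\in\C_0$, the $f$-rough cells on the ray through $y$ have total $f_y$-mass at most $CH_{a,y}^2(f,f_0)/L+C\sqrt\delta$.
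\end{lem}

\begin{lem}\label{lem:trunc}
Let $f,f_1\in\C_0$, $\Omega=\{f_1\ge\delta\}$ and $u=\log(f_1/f)$. There are a bounded function $w\ge-1$ on $\Omega$ and a set $E\subset\Omega$ such that $f_1e^{-w}1_\Omega$ is log-concave, $w=u\in[-1,1]$ on $\Omega\setminus E$, and
\[
\int_E(1+w^2)f_1\le C\int_{\{|u|>1\}}f_1 .
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:convex} for $d\ge2$]
\textbf{Step 1:} \emph{Members of $\C$ are close in a fourth-power sense.} Let $f,f_1\in\C$ and $u=\log(f_1/f)$. Lemma~\ref{lem:angle}, the definition of $\C$ and the bound $h(f_0,q)\le C\eps_q$ give
\[
H_a^2(f,f_1)\le C\eps_q^2\Big(\frac\eta a+\frac1{L^2a^2}\Big),\qquad H_a^2(f,f_0)+H_a^2(f_1,f_0)\le\frac{C\eps_q^2}{a^2}.
\]
Consider a radial cell with masses $s$ and $s_1$ under $f$ and $f_1$. Suppose it is rough for neither density and contains a point where $|u|>4a$. Then $u>2a$ throughout the cell or $u<-2a$ throughout, so $s+s_1\le Ca^{-2}(\sqrt s-\sqrt{s_1})^2$. If the cell is $f$-rough, we use $s+s_1\le3s+2(\sqrt s-\sqrt{s_1})^2$, and similarly if it is $f_1$-rough. With Lemma~\ref{lem:rough}, this yields
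\[
a^4\int_{\{|u|>4a\}}(f+f_1)\le C\eps_q^2\Big(\eta a+\frac1{L^2}+\frac{a^2}L\Big).
\]
Now $\min(u^4,1)\le C\sum_aa^41\{|u|>4a\}+C16^{-L}$. Summing over the $L+1$ resolutions gives
\begin{equation}\label{eq:four}
\int(f+f_1)\min(u^4,1)\le CR,\qquad R:=(\eta+1/L)\eps_q^2 .
\end{equation}

\textbf{Step 2:} \emph{Compare a mixture with a geometric mean.} Fix $f_1\in\C$. Write $\bar f=\E f$, where $f$ is a random member of $\C$ with finitely many values. For each $f$, take $w$ and $E$ from Lemma~\ref{lem:trunc}, and put $v=w1_{\Omega\setminus E}$. Then $|v|\le1$. The function $g=f_1e^{-\E w}1_\Omega$ is log-concave. We pass from $\bar f$ to $g$ in three comparisons.

By \eqref{eq:reg}, $f_1(\Omega^c)\le\sqrt\delta\int\sqrt{f_1}\le CR$. By Lemma~\ref{lem:trunc} and \eqref{eq:four}, $f_1(E)\le CR$. Since $f\le ef_1$ where $|u|\le1$, \eqref{eq:four} also gives $f(E\cup\Omega^c)\le CR$. Hence $\|f-f_1e^{-v}1_\Omega\|_1\le CR$, and
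\[
h^2(\bar f,\,f_1\E e^{-v}1_\Omega)\le CR .
\]
Next, $0\le\E e^{-v}-e^{-\E v}\le C\E v^2$, and both terms are at least $1/e$. Therefore
\[
h^2(f_1\E e^{-v}1_\Omega,\,f_1e^{-\E v}1_\Omega)\le C\E\int_\Omega v^4f_1\le CR .
\]
Finally, $t\mapsto e^{-t/2}$ is Lipschitz on $[-1,\infty)$, so
\[
h^2(f_1e^{-\E v}1_\Omega,\,g)\le C\E\int_Ew^2f_1\le CR .
\]
Thus $h^2(\bar f,g)\le C(\eta+1/L)\eps_q^2$. Take $\eta$ small and $A$ large, and apply \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Choose coordinates in which one member of $\C_0$ is isotropic. Every other member is within $2c_0$ of it on halfspaces. We claim that, for small $c_0$, this forces $f\ge c$ on $Q=[-c,c]^d$.

Otherwise there are $f_n\in\F_d$ and isotropic $g_n\in\F_d$ whose halfspace distance tends to zero, and points $x_n\to0$ with $f_n(x_n)\to0$. The isotropic log-concave laws are weakly compact, so along a subsequence $g_n$ converges to an isotropic $g\in\F_d$. By Cram\'er--Wold, so does $f_n$. Weak convergence within $\F_d$ implies almost everywhere convergence of densities \cite[Proposition 2]{CS}. By concavity, the convergence is locally uniform in the interior of the support of $g$. That interior contains the mean $0$, a contradiction.

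Now $f\ge\sqrt{cf(x)}$ on $(x+Q)/2$, so $f\le C$. The convex set $\{f\ge c/e\}$ contains $Q$ and has volume at most $e/c$, so it lies in a ball of radius $C$. Concavity along rays then gives the exponential bound. Rescaling turns $Q$ into $[-4,4]^d$.

If $\eps_q<c_0/4$, any $f_0\in\F_d$ with $h(f_0,q)\le2\eps_q$ belongs to $\C_0$. Otherwise any $f_0\in\C_0$ has $h(f_0,q)\le1\le4\eps_q/c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
\textbf{Step 1:} \emph{Cell masses are differences of convex functions.} Ball's theorem (\cite{Ball}; see \cite[\S2.5]{BGVV}) states that $y\mapsto(\int_0^\infty r^{d-1}\varphi(ry)\,dr)^{-1/d}$ is convex and positively homogeneous whenever $\varphi$ is integrable, log-concave and positive near $0$. Apply it to $f1_S$, where $S$ is $\R^d$ or a body in \eqref{eq:bodies}. Call the integral $G_S(y)$, and put $M=G_S^{-1/d}$.

By \eqref{eq:reg}, on $\partial[-1,1]^d$ the function $G_S$ is at most $C$ and varies by at most a factor $C$. So $M$ has Lipschitz constant at most $C\min M$, where the minimum is over that boundary, and $G_S$ is $C$-Lipschitz on each face. Taylor expansion of the decreasing function $t^{-d}$, together with convexity of $M$, gives
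\[
G_S(y+z)+G_S(y-z)-2G_S(y)\le C\|z\|^2
\]
on each face. Thus $C\|y\|^2-G_S(y)$ is convex and $C$-Lipschitz there.

The mass $\mu_k(y)=f_y(J_k(y))$ is a difference of consecutive order statistics of the numbers $0$ and $G_S(y)$. The sum of the $k$ largest of a list of convex functions is convex. Hence $\mu_k$ is a difference of two convex $Cn_a$-Lipschitz functions.

\textbf{Step 2:} \emph{Affine approximation.} Let $\varphi$ be convex and $b$-Lipschitz on a face. On a cube $Q$ with center $y_Q$, the error of a tangent at $y_Q$ is largest at a vertex $y_Q+z$. There it is at most $\varphi(y_Q+z)+\varphi(y_Q-z)-2\varphi(y_Q)$. Along a line of cubes in direction $z$, these second differences sum to at most $2b\|z\|$. There are at most $C\rho^{2-d}$ such lines. So the errors, weighted by $|Q|=\rho^{d-1}$, sum to at most $Cb\rho^2$.

Apply this to both convex parts of $\mu_k$, and add a constant on each cube. We obtain $\ell_k\ge0$, affine on each cube, with $\int|\mu_k-\ell_k|\le Cn_a\rho^2$. Define $\mu_k'$ and $\ell_k'$ in the same way for $g$.

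\textbf{Step 3:} \emph{Passing to tiles.} Boxes that touch the boundary of their cube have total measure at most $C\delta$, so they contribute at most $C\delta$ to $H_a^2$. Any other box stays in its cube when dilated threefold about its center. On such a box, $\ell_k+\ell_k'$ therefore varies by at most a factor two. An affine function on a box is bounded by $C$ times the largest absolute value of its tile averages. Hence
\[
\int_{\rm box}\big(\sqrt{\ell_k}-\sqrt{\ell_k'}\big)^2\le\int_{\rm box}\frac{(\ell_k-\ell_k')^2}{\ell_k+\ell_k'}\le C\sum_{\text{tiles }B\subset\text{box}}\Big(\sqrt{\ell_k(B)}-\sqrt{\ell_k'(B)}\Big)^2 .
\]
Using $(\sqrt s-\sqrt t)^2\le|s-t|$, replace $\ell_k,\ell_k'$ by $\mu_k,\mu_k'$ at both ends. Summing over boxes and $k$ gives $H_a^2\le C(h_a^2+n_a^2\rho^2+\delta)$. Finally, $n_a\rho\le C\eps_q/(La)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $r_i\le CL$ be the radius at which the ray leaves $S_i$. Put
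\[
s(r)=\min\{1/2,\ \min_i|\log(r/r_i)|\}.
\]
By construction, bounded cells have length at most $\tau$. A bounded cell whose closure contains $r\ge1$ has logarithmic length at most $C\tau(s(r)+\delta)$.

Let $x$ be the left endpoint of the first rough cell. It suffices to bound $Z=f_y([x,\infty))$. If $x>L^2/2$, then $Z\le C\delta$ by \eqref{eq:reg}. Otherwise the cell has a finite right endpoint $x'$.

The convex function $\phi(r)=-\log f(ry)$ is bounded by $C$ in absolute value on $[-4,4]$. Its slope is thus at least $-C$ for $r\ge0$, and at most $C$ on $[0,3]$. Since $\tau=a/L$, roughness forces $x\ge2$ and $\phi(x')-\phi(x)\ge a/2$. Here $\phi(x)$ is finite because the preceding cell is not rough. By convexity, for $r\ge x$,
\[
f(ry)\le Cf(xy)\exp\Big(-\frac{a(r-x')_+}{2(x'-x)}\Big).
\]
Writing $s=s(x)$ and integrating, we get
\begin{equation}\label{eq:tail}
Z\le Cx^{d-1}f(xy)(x'-x)/a\le C(s+\delta)x^df(xy)/L .
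\end{equation}
If $s\le\delta$, this is at most $C\delta$.

If $s>\delta$, choose cut points $x_-<x<x_+$ with $s/4\le|\log(x_\pm/x)|\le s/2$. Put $J_-=[x_-,x]$ and $J_+=[x,x_+]$. For $r\le x$ we have $f(ry)\ge\min\{f(0),f(xy)\}\ge cf(xy)$. So \eqref{eq:tail} gives
\[
f_y(J_+)\le Z\le Cf_y(J_-)/L .
\]
No $r_i$ lies in $[x_-,x_+]$. On that interval, $f_0$ either varies by at most a factor $C$ or is below $\delta$. Thus $(f_0)_y(J_-)\le C(f_0)_y(J_+)+C\sqrt\delta$. Both $J_\pm$ are unions of cells, so
\[
\Big|\sqrt{f_y(J_\pm)}-\sqrt{(f_0)_y(J_\pm)}\Big|\le H_{a,y}(f,f_0).
\]
Together these imply $f_y(J_-)\le C\{H_{a,y}^2(f,f_0)+\sqrt\delta+f_y(J_-)/L\}$. For large $L$ the last term can be absorbed on the left, and the bound on $Z$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Put $V_1=-\log f_1$ on the compact convex set $\Omega$, and $\Omega_k=\{x\in\Omega:V_1(x)\le k\}$. Convex functions on $\Omega$ are extended by $+\infty$.

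\textbf{Step 1:} \emph{A volume estimate of Alexandrov--Bakelman--Pucci type.} Let $W$ be convex and lower semicontinuous on $\Omega$. Let $G\subset\Omega_j$ be a measurable set of differentiability points of $W$ whose tangents $\ell_x$ satisfy
\[
(\ell_x-V_1)(x)+\max_{\Omega_k}(\ell_x-V_1)\ge3 .
\]
We claim that
\begin{equation}\label{eq:abp}
|G|\le2^d\,\big|\Omega_{(j+k)/2}\cap\{W>V_1+1\}\big| .
\end{equation}
We may assume that $G$ is compact. Let $\widetilde W=W+\zeta\|\cdot\|^2$, with $\zeta>0$ so small that $W$ and its tangents change by at most $1/10$ on $\Omega$. Let $U=V_1$ on $\Omega_k$ and $U=+\infty$ elsewhere. The convex conjugates $\widetilde W^*$ and $U^*$ are finite on $\R^d$. Put $\Phi=(\widetilde W^*+U^*)/2$ and $\Gamma=\nabla\widetilde W(G)$. The set $\Gamma$ is compact, and strict convexity gives $\partial\widetilde W^*(\Gamma)=G$.

Monge--Amp\`ere measures are superadditive \cite[Lemma 2.9]{Fi}: finite convex functions satisfy $|\partial(\varphi+\varphi')(\Gamma)|\ge|\partial\varphi(\Gamma)|+|\partial\varphi'(\Gamma)|$. Hence $|\partial\Phi(\Gamma)|\ge2^{-d}|G|$.

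Each $z\in\partial\Phi(\Gamma)$ has the form $(x+x^*)/2$. Here $x\in G$, and $x^*$ maximizes $\tilde\ell_x-V_1$ over $\Omega_k$, where $\tilde\ell_x$ is the tangent of $\widetilde W$. Thus $z\in\Omega_{(j+k)/2}$. Since $\tilde\ell_x-V_1$ is concave,
\[
W(z)-V_1(z)\ge(\tilde\ell_x-V_1)(z)-0.1\ge(3-0.2)/2-0.1>1 .
\]
This proves \eqref{eq:abp}.

\textbf{Step 2:} \emph{Discard the steep tangents.} On $\Omega$, let $V=\max(-\log f,V_1-1)$ and $B=\{V>V_1+1\}=\{u>1\}$. For a point $x$, let $k=\lceil V_1(x)\rceil$. Call $x$ \emph{good} if $V$ is differentiable at $x$ and its tangent satisfies $\ell_x-V_1\le4$ on $\Omega_{k+1}$. Almost every point outside $B$ is a differentiability point. By \eqref{eq:abp} with $W=V$, the points that are not good have $f_1$-mass at most
\[
f_1(B)+2^d\sum_{k\in\mathbb Z}e^{1-k}|\Omega_{k+1}\cap B|\le Cf_1(B).
\]
Let $E$ consist of these points and the points of $\Omega$ where $|u|>1$.

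For good $x$ and any $x'\in\Omega$,
\begin{equation}\label{eq:growth}
(\ell_x-V_1)(x')\le\max\{4,\ 5(V_1(x')-V_1(x))\}.
\end{equation}
This is clear if $x'\in\Omega_{k+1}$. Otherwise let $t=1/(V_1(x')-V_1(x))<1$. The point $(1-t)x+tx'$ lies in $\Omega_{k+1}$, so concavity gives $4\ge-(1-t)+t(\ell_x-V_1)(x')$.

Define $W=\max\{V_1-1,\ \sup_{x\text{ good}}\ell_x\}$ and $w=W-V_1$. Then $W$ is convex and lower semicontinuous, $W\le V$, and $W=V$ at good points. Also $w\ge-1$, and $w$ is bounded by \eqref{eq:growth}. It remains to bound the upper tail of $w$.

\textbf{Step 3:} \emph{The upper tail is exponential.} Let $\lambda\ge5$. Suppose that $W$ is differentiable at $x'$ with tangent $\ell$, that $w(x')>\lambda$, and that $\lceil V_1(x')\rceil=j$. Choose good points $x_n$ with $\ell_{x_n}(x')\to W(x')$. These affine minorants of $W$ converge to $\ell$, by differentiability. By \eqref{eq:growth}, $x_n\in\Omega_{j-\lambda/5}$ for large $n$. Since $(\ell_{x_n}-V_1)(x_n)\ge-1$, we get $\max_{\Omega_{j-\lambda/5}}(\ell-V_1)\ge-1$. So \eqref{eq:abp} applies with $k=j-\lambda/5$. As $W\le V$, it yields
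\[
f_1(\{w>\lambda\})\le2^d\sum_{j\in\mathbb Z}e^{1-j}|\Omega_{j-\lambda/10}\cap B|\le Ce^{-\lambda/10}f_1(B).
\]
Integrating against $2\lambda\,d\lambda$ gives $\int_Ew^2f_1\le25f_1(E)+Cf_1(B)$, which completes the proof.
\end{proof}

\subsection{Lower Bounds for All Tests}

We measure distance from $\F_d$ with three points. Let $f$ be a log-concave function, $x_2=(x_1+x_3)/2$, $z>0$ and $0<b\le1$. If $(z_1,z_2,z_3)=((1+b)z,z,z)$, then
\begin{equation}\label{eq:three}
\max_i\big|\sqrt{f(x_i)}-z_i\big|\ge bz/5 .
\end{equation}
Indeed, suppose the maximum is $\nu z$ with $\nu<1$. Log-concavity gives $(1+\nu)^2\ge(1+b-\nu)(1-\nu)$, that is, $(4+b)\nu\ge b$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), the total variation distance between the $m$-fold products of $f$ and $f^*$ is at most $\sqrt{2m}\,h(f,f^*)$. Take the infimum over $f\in\F_d$. We prove (b) and (c) together, using an integer $k\ge1$ and a large constant $s$.

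\textbf{Step 1:} \emph{Profiles on caps.} For small $b$, the unit ball has $K\asymp b^{-(d-1)/2}$ disjoint caps $\{\langle x,a_j\rangle>1-b\}$, where the $a_j$ are unit vectors. Each has volume of order $v=b^{(d+1)/2}$. Put $t_j(x)=(\langle x,a_j\rangle-1+b)/b$ and $t_*=1/4+1/s$.

A \emph{profile} is a function $\varphi:[0,t_*]\to[0,2]$, extended by $1$ for $t<0$ and by $0$ for $t>t_*$. Given profiles $\varphi_1,\dots,\varphi_K$, let
\[
F(x)=1\{\|x\|\le1\}\prod_j\varphi_j(t_j(x)).
\]
Then $\int F\asymp1$, and $F$ is log-concave if all the extended profiles are.

Fix a smooth, nonincreasing, log-concave $\omega$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
\[
\varphi_+(t)=e^{-st^2},\quad\varphi_-(t)=\varphi_+(t)\,\omega(s^2(t-\tfrac14)),\quad\bar\varphi=\tfrac12(\varphi_++\varphi_-),\quad\sigma=e^{-s/16}.
\]
Both $\varphi_\pm$ are log-concave profiles, and $\bar\varphi\ge c\sigma$ on $[0,t_*]$. Let $\bar F$ use $\bar\varphi$ on every cap, and let $q=\bar F/\int\bar F$.

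For $t\in[\frac14-s^{-2},\frac14]$, the values of $\bar\varphi$ at $t$, $t+2s^{-2}$ and $t+4s^{-2}$ are $\sigma$, $\sigma/2$ and $\sigma/2$, up to factors $1+O(1/s)$. Apply \eqref{eq:three} on lines parallel to $a_j$ and integrate. For large $s$, this gives
\begin{equation}\label{eq:far}
\eps(q)^2\ge cKv\sigma s^{-2}\ge c_2b\sigma s^{-2},
\end{equation}
where $c_2=c_2(d)>0$. Choose $b$ so that the right side equals $4\eps^2$.

\textbf{Step 2:} \emph{Priors with matching moments.} On $[0,t_*]$, let $g(t)=e^{-t^2}$, $e_1=\bar\varphi-g$ and $e_2=(\varphi_+-\varphi_-)/(2\sigma)$. Put $\varphi_\lambda=g+\lambda_1e_1+\lambda_2e_2$. Then $\bar\varphi=\varphi_{(1,0)}$ and $\varphi_\pm=\varphi_{(1,\pm\sigma)}$. The functions $e_i$ and their first derivatives vanish at $0$, and their $C^2$ norms are at most $Cs^4$. So $\varphi_\lambda$ is a log-concave profile for every $\lambda$ in the square $Q=[-cs^{-4},cs^{-4}]^2$.

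The coefficients of a polynomial $P$ of degree at most $k$ are bounded by $C_ks^{4k}\sup_Q|P|$. Hence
\[
\big|\tfrac12P(1,\sigma)+\tfrac12P(1,-\sigma)-P(1,0)\big|\le C_k\sigma^2s^{4k}\sup_Q|P| .
\]
By Hahn--Banach, this linear functional is represented by a signed measure $\nu_+-\nu_-$ on $Q$. It vanishes on constants, so $\nu_+$ and $\nu_-$ have the same mass $w\le C_k\sigma^2s^{4k}$. For $k=1$ we take $\nu_\pm=0$. The probability measures
\[
\pi_0=\frac{\frac12\delta_{(1,\sigma)}+\frac12\delta_{(1,-\sigma)}+\nu_-}{1+w},\qquad\pi_1=\frac{\delta_{(1,0)}+\nu_+}{1+w}
\]
have equal moments up to degree $k$. Draw the $K$ profiles independently from $\pi_0$, or independently from $\pi_1$. Under $\pi_0$, $F$ is always log-concave.

\textbf{Step 3:} \emph{The alternatives are close to $q$.} If $k=1$, then $F=\bar F$ under $\pi_1$. In general, with probability at least $0.95$, at most $20Kw$ profiles differ from $\bar\varphi$. On that event,
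\[
\Psi:=\int\{F^p\bar F^{1-p}-pF+(p-1)\bar F\}\le CKwv\sigma^{1-p}.
\]
Let $Z=\int F$ and $\bar Z=\int\bar F$. Convexity gives $pZ-(p-1)\bar Z\le Z^p\bar Z^{1-p}$. So $f^*=F/Z$ satisfies
\[
D_p(f^*\|q)\le C\Psi\le C_k\sigma^{2-p}s^{4k+2}\eps^2 .
\]
Since $p<2$, we can fix $s$ so large that this is at most $\min(\xi,p-1)\eps^2$. Then $h(f^*,q)\le\eps$, and \eqref{eq:far} gives $\eps(f^*)\ge\eps$. With $s$ fixed, $b\asymp\eps^2$.

\textbf{Step 4:} \emph{The priors cannot be distinguished.} Observe a Poisson process of intensity $MF$, with $M=Cm$ chosen so that it has at least $m$ points with probability at least $0.95$. Its restrictions to different caps are independent, and its law outside the caps does not depend on the profiles.

In one cap, an ordered configuration $x_1,\dots,x_j$ has density $e^{-M\int_{\rm cap}F}\prod_{i\le j}MF(x_i)/j!$. Expand the exponential. The terms of total degree $l$ in $F$ have $L^1$ norm at most $(CMv)^l/l!$, summed over $j$. For $l\le k$, they are polynomials of degree at most $k$ in $\lambda$, so they have equal averages under $\pi_0$ and $\pi_1$. The two mixtures of Poisson processes are therefore within total variation $K(CMv)^{k+1}$ when $CMv\le1$. This is at most $0.05$ if
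\[
m\le cv^{-1}K^{-1/(k+1)}\asymp\eps^{-(d+1)+(d-1)/(k+1)} .
\]
Run a level-$\alpha$ test on $m$ points chosen at random from the process, and do not reject if there are fewer. Under $\pi_0$, it rejects with probability at most $1/3$. If its power were at least $1/2$ against all the alternatives in Step~3, it would reject under $\pi_1$ with probability at least $0.95^2/2>1/3+0.05$. This is impossible. Taking $k=1$ proves (b). Taking $k$ with $(d-1)/(k+1)<\gamma$ proves (c).
\end{proof}

\subsection{Lower Bound for the Universal and Gaffke Tests}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We have $\eps(f^*)\le h(f^*,g)\le t$. Integrating \eqref{eq:three} over triples that straddle the jump from $\psi=1$ to $\psi=-1$ gives $\eps(f^*)\ge ct$.

It suffices to find, with probability tending to one, some $f\in\F_d$ with
\begin{equation}\label{eq:mean}
\sum_if^*(Y_i)/f(Y_i)\le m .
\end{equation}
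The AM--GM inequality then gives $T_{\rm LR}\le1$. Also, the halfspace defining the Gaffke $p$-value at $f$ contains the centroid of the simplex. Any such halfspace contains at least a fraction $1/e$ of the volume \cite{Gr}.

Let $K=\lceil m^{1-2/r_d}\rceil$, which tends to infinity. The variable $Z=t\sum_i\psi(Y_i)$ has mean and variance at most $mt^2\le\kappa^2K$. So $Z\le2\kappa^2K$ with probability tending to one.

Let $d\ge2$. The ball has $K'\asymp K$ disjoint caps, each with $f^*$-probability between $c/m$ and $1/(4m)$. The number of observations in their union has mean and variance at most $K'/4$. With probability tending to one, at least half of the caps are empty. If $f$ is uniform on the convex hull of the data, the sum in \eqref{eq:mean} is then at most $(1-cK/m)(m+Z)$. This is at most $m$ for small $\kappa$.

Let $d=1$. Fix a nonzero smooth $\beta$, compactly supported in $(0,1)$, with $\int\beta=0$. For $0\le j<K$, put
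\[
w_j(x)=K^{-2}\beta(Kx-j)/g(x),\qquad Z_j=\sum_iw_j(Y_i).
\]
The $w_j$ have disjoint supports in $[0,1]$, where $f^*=g$, and uniformly bounded $C^2$ norms. So $f=g(1+\zeta\sum_j{\rm sign}(Z_j)w_j)$ belongs to $\F_1$ for all small $\zeta>0$.

Each $Z_j$ is centered, with variance of order $mK^{-5}\asymp1$ and bounded fourth moment. Hence $\E|Z_j|\ge c$. Changing one observation changes $\sum_j|Z_j|$ by at most $CK^{-2}$. By the Efron--Stein inequality, its variance is at most $CmK^{-4}\le CK$. Thus $\sum_j|Z_j|\ge cK$ with probability tending to one. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
\[
\sum_i\frac{f^*(Y_i)}{f(Y_i)}-m\le Z-\zeta\sum_j|Z_j|+C\zeta^2mK^{-4}\le(2\kappa^2-c\zeta+C\zeta^2)K .
\]
Choose $\zeta$ small, and then $\kappa$ small, to obtain \eqref{eq:mean}.
\end{proof}

\end{document}
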